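# Limits on the Gain from Cooperation in Dynamic Spectrum Leasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the revenue that spectrum sellers can gain by cooperating in the multistage leasing model of Fan et al. There may be any number of sellers, with arbitrary stocks and expiry dates. All are present from the first stage, and price times bandwidth is nondecreasing up to the total stock. With a linear price, every equilibrium earns at least $6/7$ of the cooperative revenue, as does the two-seller scheme of Fan et al. With a concave price, the guarantee is $4/5$. Both constants are best possible as the number of sellers grows. Without a curvature assumption, no positive constant holds for all numbers of sellers. For two sellers and a linear price, the worst ratio of the scheme lies between $6/7$ and $(5+\sqrt{13})/9\approx0.956$, and its exact value is left open. The scheme's worst relative loss is $\Theta(N^{-1/2})$ when the longer leasing period has $N$ stages.

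## I. Introduction

A primary network in a cognitive radio system can earn revenue by leasing idle bandwidth to secondary users. When leasing is done stage by stage, bandwidth released early is paid for over more stages, but releasing much of it at once lowers the price. Competing sellers ignore the harm that a lower price does to their rivals, so they may earn less than they would by cooperating.

This loss has been studied mainly in static markets. The work in [2] bounds it for two spectrum operators that compete in investment and price. The work in [3] bounds it for Cournot markets in terms of the demand curve and the number of firms, and the work in [4] treats several products with production constraints. In the classical linear market, $k$ identical firms keep only $4k/(k+1)^2$ of the cooperative profit, so bounds that cover that market vanish as $k$ grows.

For dynamic markets with fixed stocks, attention has centered on the equilibria themselves. The work in [5] analyzes two sellers and two periods. The closest work, by Fan, Chen, Jiang, An, Yang, and Xing [1], considers two spectrum sellers with different leasing periods. One seller reserves bandwidth for the stages in which it is alone, and the two play a Nash equilibrium in their common stages. That game is a splittable singleton congestion game with affine costs, for which uniqueness and a polynomial-time algorithm are known (see [6]).

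On three numerical instances, the scheme in [1] earns almost as much as a cooperative scheme. Its authors also note that their method extends to more sellers. We know of no worst-case revenue bound for this model, with two sellers or with more. This paper provides such bounds, and makes three contributions under the assumptions of Section II.

1) For a linear price, we show that the worst ratio of non-cooperative to cooperative revenue, over all numbers of sellers, is exactly $6/7$. The guarantee requires only that each seller earn what it can secure by itself. In particular, no choice of schedules raises the total revenue of the scheme in [1] by more than one sixth.

2) We examine how far the guarantee extends. The exact constant for concave prices is $4/5$. For general prices, the ratio with $k$ sellers can be as low as $1/k+\varepsilon$. The constant $6/7$ also fails if sellers keep arriving unannounced.

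3) For two sellers and a linear price, we give an instance in which cooperation improves on the scheme in [1] by more than $4.58\%$. We also find the exact order of the loss for long leasing periods. We do not determine the exact two-seller constant.

Two ideas are borrowed. Comparing safety levels with equilibrium payoffs follows [7]. Efficiency bounds that cover many equilibrium notions at once, obtained from fixed deviations or from dual solutions, are developed in [8] and [9].

Section II gives the model. Section III treats linear prices, and Section IV treats other prices and late arrivals. Section V returns to two sellers, Section VI gives numerical examples, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Sellers and Price

There are $k$ sellers, and the stages are numbered forward as $t=0,1,\dots$. Seller $i$ has stock $q_i>0$ and a leasing period consisting of stages $0,\dots,L_i-1$. Its *schedule* is a list of amounts $d_{t,i}\ge0$ for $t<L_i$, with $\sum_t d_{t,i}\le q_i$. The *load* of stage $t$ is $s_t=\sum_i d_{t,i}$. A lease lasts until the end of its seller's period, so seller $i$ earns
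$$R_i=\sum_{t<L_i}(L_i-t)\,d_{t,i}\,P(s_t).$$

Let $Q=\sum_iq_i$. The price $P$ is *admissible* if, on $[0,Q]$, it is continuous, positive and nonincreasing, and $sP(s)$ is nondecreasing. For $P(s)=C_0-C_1s$, the last condition is $C_0\ge2C_1Q$, which [1] assumes with strict inequality.

Unless stated otherwise, we choose units so that $Q=1$ and $P(1)=1$, and we write $h=P(0)-1$. An admissible linear price is then $P(s)=1+h(1-s)$ with $0\le h\le1$.

An admissible concave price satisfies
$$1+h(1-s)\le P(s)\le1+\min\{h,\,1-s\}.\tag{1}$$
The left side is the chord of $P$. For the right side, $P(s)\le1/s$ forces the left derivative of $P$ at $1$ to be at least $-1$, and concavity then gives $P(s)\le2-s$.

### B. The Cooperative Problem

Let $W=\sum_iR_i$. Cooperating sellers solve the following problem, which is not convex in general.

**Problem 1.** Maximize $W$ over the schedules of all sellers.

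Its optimal value is denoted $W^*$.

### C. Non-Cooperative Outcomes

The *safety level* $S_i$ is the maximum, over the schedules of seller $i$, of the minimum of $R_i$ over the schedules of the others. An outcome is *individually rational* if $R_i\ge S_i$ for every $i$. For random outcomes, revenues are expected values.

A seller can always follow a fixed schedule that attains $S_i$. Hence every pure or mixed Nash equilibrium is individually rational, whether the sellers commit to schedules or react to past stages. The same holds for coarse correlated equilibria.

The scheme in [1], which we call the *reserve scheme*, has $k=2$ and $L_1\ge L_2$. The stages $t<L_2$ form Epoch II, and the later stages form Epoch III. Seller 1 sets aside a reserve and leases it optimally in Epoch III. The sellers play a Nash equilibrium in Epoch II with their remaining stocks. Seller 1 chooses the reserve to maximize its total revenue [1, Problem 5]. If $L_1=L_2$, there is no reserve.

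Problem 1 is the cooperative benchmark used in [1]. The model there also has an earlier Epoch I, in which the two schemes coincide. Including its revenue can only raise $W/W^*$, so we omit it.

**Lemma 1.** The outcome of the reserve scheme is individually rational.

*Proof.* Seller 2 plays a best response over its whole period, so $R_2\ge S_2$.

Let $\hat d$ be a schedule that attains $S_1$. Seller 1 may choose the reserve $q_1-\sum_{t<L_2}\hat d_t$. Both the Epoch II part and the Epoch III part of $\hat d$ are then feasible. In any resulting equilibrium, seller 1 therefore earns at least what $\hat d$ earns against the schedule of seller 2, which is at least $S_1$. An optimal reserve earns no less. ∎

## III. Revenue Guarantee with a Linear Price

### A. Revenue That a Seller Can Secure

For $1\le j\le L$, let $m_j(L)$ be the harmonic mean of $L,L-1,\dots,L-j+1$. Define
$$v_j(L,h)=\Big(1+\frac{j-1}{j}\,h\Big)m_j(L),\qquad v(L,h)=\max_{1\le j\le L}v_j(L,h).$$
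Then $v\ge v_1=L$, and $v$ is nondecreasing in $h$.

**Lemma 2.** For an admissible concave price, $S_i\ge q_i\,v(L_i,h)$.

*Proof.* We use the equalizing strategy familiar from diagonal matrix games. Let seller $i$ lease $q_im_j(L_i)/(j(L_i-t))$ in each stage $t<j$. These amounts sum to $q_i$. Whatever the others do, $\sum_ts_t\le1$, so (1) gives
$$R_i=\frac{q_im_j(L_i)}{j}\sum_{t<j}P(s_t)\ge\frac{q_im_j(L_i)}{j}\big(j+(j-1)h\big)=q_iv_j(L_i,h).\qquad∎$$

Treating $L$ as real, the Cauchy–Schwarz inequality gives
$$m_j'(L)=\frac{j\sum_{t<j}(L-t)^{-2}}{\big(\sum_{t<j}(L-t)^{-1}\big)^2}\ge1.$$
Since $m_2(4)=24/7$, $m_3(8)=504/73$ and $m_4(10)=10080/1207$, it follows that
$$m_2(L)\ge L-\tfrac47\ \ (L\ge4),\qquad m_3(L)\ge L-\tfrac{11}{10}\ \ (L\ge8),\qquad m_4(L)\ge L-\tfrac53\ \ (L\ge10).\tag{2}$$

### B. Upper Bound on the Cooperative Revenue

We bound Problem 1 by assigning a dual variable $\pi_t$ to each stage. These variables will depend only on $h$, and not on the individual stocks or leasing periods.

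**Lemma 3.** Let $P$ be admissible and concave, let $c\ge1$, and let $\pi_0,\pi_1,\ldots\ge0$ have sum $\Pi\le1$. Suppose that, for all integers $0\le t<L$ and all $s\in(0,1]$,
$$(L-t)P(s)-\frac{\pi_t}{s}+\Pi\le c\,v(L,h).\tag{3}$$
Then $W^*\le c\sum_iq_iv(L_i,h)\le c\sum_iS_i$.

*Proof.* Take any schedules. Whenever $d_{t,i}>0$, apply (3) with $L=L_i$ and $s=s_t$, and multiply by $d_{t,i}$. Summing gives
$$W\le\Pi+\sum_i\big(c\,v(L_i,h)-\Pi\big)\sum_td_{t,i}.$$
Each bracket is nonnegative because $c\,v\ge1\ge\Pi$, so $\sum_td_{t,i}$ may be replaced by $q_i$. The terms in $\Pi$ then cancel, since $\sum_iq_i=1$. Lemma 2 gives the second inequality. ∎

### C. The Exact Ratio

**Theorem 1.** For an admissible linear price, every individually rational outcome satisfies $W\ge\frac67W^*$. Conversely, for every $k$ there is such a market with $k$ sellers whose unique pure Nash equilibrium in schedules has
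$$\frac{W}{W^*}=1-\frac17\Big(\frac{k-1}{k+1}\Big)^2.$$

*Proof.* We apply Lemma 3 with $c=7/6$ and
$$\pi_0=\tfrac89h,\qquad\pi_1=\tfrac19h,\qquad\pi_t=0\ \ (t\ge2).$$
Since $(L-t)hs+\pi_t/s\ge2\sqrt{(L-t)h\pi_t}$, the left side of (3) is at most
$$\begin{aligned}
u_0&=L+h\big(L+1-\tfrac43\sqrt{2L}\big)&&\text{if }t=0,\\
u_1&=L-1+h\big(L-\tfrac23\sqrt{L-1}\big)&&\text{if }t=1,\\
u_2&=L-2+h(L-1)&&\text{if }t\ge2.
\end{aligned}$$
These expressions and each $v_j$ are affine in $h$. For a fixed $j$, it is therefore enough to compare them at $h=0$ and $h=1$.

*Case 1: $t\ge1$ and $L\ge10$, or $t=0$ and $L\ge12$.* By (2),
$$\tfrac76v_4\ge g(h):=\tfrac76\big(1+\tfrac34h\big)\big(L-\tfrac53\big).$$
For $L\ge10$ and $h=1$, we have $u_0,u_1,u_2\le2L-3\le g(1)$. For $h=0$, we have $g(0)\ge L-1$ when $L\ge10$, and $g(0)\ge L$ when $L\ge12$.

*Case 2: $t\ge1$ and $2\le L\le9$.* Here $u_1-u_2\ge1-h\ge0$, so only $u_1$ matters. Choose $j$ from Table I. At $h=0$, each column has $\frac76m_j(L)\ge L-1$. The last two rows give the comparison at $h=1$.

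**Table I. The comparison in Case 2.**

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $j$ | 1 | 2 | 2 | 2 | 2 | 3 | 3 | 3 |
| $m_j(L)$ | 2 | 12/5 | 24/7 | 40/9 | 60/11 | 630/107 | 504/73 | 1512/191 |
| $u_1$ is at most | 7/3 | 4.06 | 5.85 | 7.67 | 9.51 | 11.37 | 13.24 | 15.12 |
| $\frac76v_j$ is at least | 7/3 | 4.20 | 6.00 | 7.77 | 9.54 | 11.44 | 13.42 | 15.39 |

*Case 3: $t=0$ and $4\le L\le11$.* By (2), $\frac76v_2\ge\frac76(1+\frac h2)(L-\frac47)$. At $h=0$ this is at least $L$. At $h=1$, the required inequality is $\frac43\sqrt{2L}\ge\frac L4+2$. It holds at $L=4$ and $L=11$, and hence between them by concavity.

*Case 4: $t=0$ and $L\le3$.* For $L=1$ we have $u_0\le1+0.12h$, and for $L=2$ we have $u_0=2+h/3$. Both are at most $\frac76L$. For $L=3$,
$$u_0\le3+0.75h\le3.15+0.7h=\tfrac76\cdot\tfrac12(v_1+v_2)\le\tfrac76v.$$

Thus (3) holds, and the guarantee follows.

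*The example.* When all periods equal $L$ and $h>0$, the equilibrium conditions are the KKT conditions for maximizing
$$\sum_t(L-t)\Big[(1+h)s_t-\frac h2\Big(s_t^2+\sum_id_{t,i}^2\Big)\Big].\tag{4}$$
This function is strictly concave, so the equilibrium is unique.

Take $P(s)=2-s$, $L_i=2$ and $q_i=1/k$. Let the sellers share equally the loads
$$s_0=\frac{3k+1}{3k+3},\qquad s_1=1-s_0.$$
Each seller's marginal revenue is $2-\frac2{3k}>0$ in both stages, so this is the equilibrium. Cooperating sellers also lease their whole stock, because $sP(s)$ is increasing. Loads $(s,1-s)$ earn
$$2s(2-s)+(1-s)(1+s)=\tfrac73-3\big(s-\tfrac23\big)^2.$$
Hence $W^*=7/3$, and substituting $s=s_0$ gives the stated ratio. ∎

*Remark.* The maximizer of (4) is continuous in $h$, so $6/7$ remains best possible under the strict inequality $h<1$ assumed in [1]. The guarantee also needs no equilibrium computation. It is met if every seller follows the best schedule from Lemma 2, which uses only $q_i$, $L_i$ and $h$.

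## IV. Revenue Guarantee with Other Prices and with Late Arrivals

### A. Concave Prices

**Theorem 2.** For an admissible concave price, every individually rational outcome satisfies $W\ge\frac45W^*$. Conversely, for every $k\ge2$ there is such a market with $k$ sellers and a Nash equilibrium in which
$$\frac W{W^*}\le\frac45\Big(1+\frac k{(k+1)^2}\Big).$$

*Proof.* We verify (3) with $c=5/4$. Put $r=P(s)-1$. By (1), $0\le r\le h$ and $0<s\le1-r$. The left side of (3) is therefore at most
$$\phi_t(r)=(L-t)(1+r)-\frac{\pi_t}{1-r}+\Pi.$$
For $a,b\ge0$, we will use
$$ar-\frac{br}{1-r}=a+b-a(1-r)-\frac b{1-r}\le(\sqrt a-\sqrt b)^2.\tag{5}$$

*Case 1: $h\le2/3$.* Take $\pi_0=1-h^2$ and $\pi_t=0$ for $t\ge1$. Then $\phi_0(r)=L+Lr-\pi_0r/(1-r)$. For $t\ge1$,
$$\phi_t(r)\le(L-1)(1+h)+1-h^2=\phi_0(h).$$
So it suffices to bound $\phi_0$ on $[0,h]$, which we do by (5).

- If $L\le2$, then $\pi_0\ge\frac12$ gives $\phi_0\le L+(\sqrt L-\sqrt{1/2})^2\le\frac54L$.
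- If $L=3$ and $h\le\frac12$, then $\pi_0\ge\frac34$ gives $\phi_0\le\frac{15}4=\frac54L$.
- If $L=4$ and $h\le\frac12$, then $4r\le\frac{15}7h+\frac{13}7r$, and so
$$\phi_0\le4+\tfrac{15}7h+\big(\sqrt{13/7}-\sqrt{3/4}\big)^2\le\tfrac{30}7+\tfrac{15}7h=\tfrac54v_2.$$
- If $L\in\{3,4\}$ and $\frac12\le h\le\frac23$, then $\phi_0\le L+(\sqrt L-\sqrt{1-h^2})^2$. This bound is convex in $h$, so we compare it with $\frac54v_2$ at the two endpoints. For $L=3$, it is at most $3.75$ and $3.98$, against $3.75$ and $4$. For $L=4$, it is at most $5.29$ and $5.58$, against $75/14$ and $40/7$.
- If $L>4$, start from $\phi_0\le\frac54(1+\frac h2)(L-\frac47)$, which was just proved for $L=4$. Each unit increase in $L$ adds $1+r\le\frac54(1+\frac h2)$ to the left side. The inequality thus persists, and (2) gives $\phi_0\le\frac54v_2$.

*Case 2: $h>2/3$.* Take $\pi_0=\frac89$, $\pi_1=\frac19$ and $\pi_t=0$ for $t\ge2$. Since $P(s)\le2-s$, the bounds $u_0,u_1$ from the proof of Theorem 1, evaluated at $h=1$, apply. They are at most $\frac54L$ when $L\le2$, and when $L=3$ and $t=0$.

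For the remaining cases, $L\ge3$. Define
$$\psi(r)=\max\{\phi_1(r),\phi_2(r)\}=(L-1)(1+r)+1-\min\Big\{\frac1{9(1-r)},\,1+r\Big\}.$$
We use four facts:

- $\phi_t\le\psi$ for every $t\ge1$.
- $\phi_0-\phi_1=1+r-\frac7{9(1-r)}\le0$ for $r\ge\frac12$.
- $\phi_0$ is increasing on $[0,\frac12]$ when $L\ge4$.
- $\psi$ is increasing on $[0,\frac23]$.

Together they give $\phi_t(r)\le\psi(\max\{r,\frac23\})$. Since $\max\{r,\frac23\}\le h$, it remains to show that
$$\psi(r)\le\tfrac54v(L,r)\qquad\text{for }\tfrac23\le r<1.\tag{6}$$

The convex function $1/(9(1-r))$ has tangent $r-\frac13$ at $r=\frac23$ and tangent $\frac{16}9r-\frac89$ at $r=\frac34$. Both tangents lie below $1+r$ on $[0,1]$, so each is a lower bound on the minimum in $\psi$.

For $L=3$, the first tangent gives $\psi\le\frac{10}3+r\le3+\frac32r=\frac54v_2(3,r)$.

For $L\ge4$, the second tangent bounds $\psi$ by an affine function of $r$, whose values are
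$$\tfrac53L-\tfrac{26}{27}\ \text{ at }r=\tfrac23,\qquad2L-\tfrac{17}9\ \text{ at }r=1.\tag{7}$$

If $4\le L\le7$, use $v_2$. By (2), $\frac54v_2(L,\frac23)\ge\frac53L-\frac{20}{21}$, which exceeds the first value in (7). The values of $\frac54v_2(L,1)$ are $\frac{45}7,\frac{25}3,\frac{225}{22},\frac{315}{26}$, and each exceeds the corresponding $2L-\frac{17}9$.

If $L\ge8$, use $v_3$. By (2), $\frac54v_3$ is at least $\frac{65}{36}(L-\frac{11}{10})$ at $r=\frac23$ and at least $\frac{25}{12}(L-\frac{11}{10})$ at $r=1$. These exceed the values in (7) at $L=8$ and grow faster in $L$. This proves (6), and with it the guarantee.

*The example.* Take $P(s)=\min\{\frac32,\,2-s\}$, $L_i=3$ and $q_i=1/k$. Let the sellers share equally the loads $(\frac k{k+1},\frac1{k+1},0)$. Each seller's marginal revenues are $(3,3,\frac32)$, and its revenue is concave in its own schedule. This is therefore a Nash equilibrium, with $W=3+3k/(k+1)^2$. The loads $(\frac12,\frac12,0)$ earn $15/4$. ∎

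### B. General Prices

Admissibility alone gives no guarantee that is independent of $k$.

**Theorem 3.** For every $k\ge2$ and $\varepsilon>0$, there is a market with $k$ sellers and an admissible price in which pure Nash equilibria in schedules exist, and all of them have $W/W^*\le1/k+\varepsilon$.

*Proof.* Fix an integer $n\ge1$ and a number $0<\eta\le\frac12$. Let $N=kn$, $L_i=in$ and $q_{i+1}=\eta^2q_i$, with total stock $1$. Take $P(s)=\min\{N/q_k,\,1/s\}$.

The revenues are continuous and concave in each seller's own schedule, and the strategy sets are compact and convex. A pure equilibrium therefore exists [10, Theorem 1]. If seller $k$ alone leases $q_k/N$ in every stage, it earns $N(N+1)/2$, so $W^*\ge N(N+1)/2$.

Fix an equilibrium and a stage $t$. Let $i$ be the smallest index with $L_i>t$, and put $w=L_i-t$. Since $s_tP(s_t)\le1$, the stage yields at most $w$ if $i=k$.

If $i<k$, the other remaining sellers hold at most $2\eta^2q_i$ in total. Seller $i$ could multiply its schedule by $1-\eta$ and add $\eta q_i$ to stage $t$. It would then earn at least $w(1-2\eta)$ in that stage, and lose at most $\eta N^2$ in the others. Hence, in equilibrium,
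$$d_{t,i}P(s_t)\ge1-(N^2+2)\eta,$$
and the stage yields at most $w+N(N^2+2)\eta$ to all sellers together.

Summing over the stages gives $W\le kn(n+1)/2+N^2(N^2+2)\eta$. As $\eta\to0$, the resulting bound on $W/W^*$ tends to $(n+1)/(kn+1)$. It remains to take $n$ large. ∎

### C. Unannounced Arrivals

A seller in [1] does not anticipate the entry of a rival. Suppose that sellers keep arriving, and that in every stage those present compute a Nash equilibrium assuming no further entry and carry out its first stage. The following example shows that they can earn less than $6/7$ of the optimum in hindsight, even with an admissible linear price.

Use the unnormalized price $P(s)=1-s$. Thirty long-term sellers each have $N$ stages and stock $1/(30N)$. Whenever they have $w>0.77N$ stages left, a seller arrives with a one-stage period and stock
$$\sigma_w=\frac1w+\frac{31}{30N}.$$
As $N\to\infty$, the total stock tends to $\sigma=\ln(1/0.77)+0.23\cdot\frac{31}{30}\approx0.4990$. This is below $\frac12$, so the price is admissible for large $N$.

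Each newcomer leases its whole stock. A long-term seller's marginal revenue in the current stage is then at most $w-1-\frac{31w}{30N}$. Its planned marginal revenue in the next stage is at least $(w-1)(1-\frac{31}{30N})$, which is larger. So it leases nothing while $w>0.77N$, and the total revenue is at most $0.77+\sigma+o(1)$.

If every seller instead leases its stock on arrival, the total revenue is $1+\sigma-o(1)$. The ratio is below $0.847$ for large $N$.

## V. Revenue Loss with Two Sellers

We now return to the setting of [1]. Write the linear price as $P(s)=P(0)(1-\delta s)$, where $\delta=h/(1+h)$, and assume $0<\delta\le\frac12$. In the original units, $\delta=C_1Q/C_0$.

**Theorem 4.** Consider the reserve scheme with an admissible linear price, and let $N=L_1\ge L_2$.

(a) The infimum of $W/W^*$ over all instances lies in $\big[\frac67,\frac{5+\sqrt{13}}9\big]$.

(b) Every instance satisfies $1-W/W^*\le2\sqrt{2\delta/N}$.

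(c) If the stocks are equal, $L_2=N$ and $\delta$ is fixed, then as $N\to\infty$,
$$1-\frac W{W^*}\sim\frac{7\sqrt6-12\sqrt2}{18}\sqrt{\frac{2\delta}N}.$$

*Proof.* (a) The lower bound follows from Lemma 1 and Theorem 1.

For the upper bound, take $P(s)=2-s$, $(L_1,L_2)=(2,1)$ and $(q_1,q_2)=(q,1-q)$. Epoch II is a single stage with positive marginal revenues, so all unreserved stock is leased there. With reserve $x$,
$$R_1=2q+2qx-3x^2,\qquad R_2=(1-q)(1+x).$$
Seller 1 chooses $x=q/3$, which gives $W=1+4q/3$. The choice $x=q$ shows that $W^*\ge1+2q-2q^2$. At $q=(\sqrt{13}-3)/4$, these two values are $\sqrt{13}/3$ and $(5\sqrt{13}-13)/4$. Their ratio is $(5+\sqrt{13})/9$.

(b) Measure revenue in units of $P(0)$. We use twice that $\sum_{t\ge0}(D-t)^+\ge D^2/2$ for $D\ge0$.

Define $D\in(0,N)$ by $v(N,h)/P(0)=N-D$. The inequality $v_j\le v$ reads
$$\sum_{t<j}\frac{D-t}{N-t}\le\delta.$$
Taking $j=\lceil D\rceil$ gives $D\le\sqrt{2\delta N}$. By Lemma 2, $S_1\ge q_1(N-\sqrt{2\delta N})$.

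Let $(y_t)$ be the optimal schedule of seller 2 when it is alone, and let $M$ be its revenue. The KKT conditions give $2\delta(L_2-t)y_t=(F-t)^+$ for some $0<F\le L_2$. Since $\sum_ty_t\le1$, we get $F\le2\sqrt{\delta L_2}$. Seller 1 can reduce the revenue of this schedule by at most
$$\sum_t\delta(L_2-t)y_td_{t,1}\le q_1F/2\le q_1\sqrt{2\delta N}.$$
Lemma 1 now gives $W\ge q_1N+M-2q_1\sqrt{2\delta N}$. Since $W^*\le q_1N+M$, the claim follows.

(c) There is no reserve, and by (4) the equilibrium is unique and symmetric. By the KKT conditions, both the equilibrium and the cooperative optimum have loads
$$s_t=\frac{(D-t)^+}{\kappa\delta(N-t)},$$
with $\kappa=\frac32$ and $\kappa=2$, respectively. In each case $D$ is determined by $\sum_ts_t=1$, so $D\sim\sqrt{2\kappa\delta N}$. In units of $P(0)$, the total revenue is
$$N-D+(\kappa-1)\delta\sum_t(N-t)s_t^2=N-\frac{\kappa+2}{3\sqrt\kappa}\sqrt{2\delta N}+o(\sqrt N).$$
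The coefficient is $7\sqrt6/18$ for $\kappa=\frac32$ and $2\sqrt2/3$ for $\kappa=2$, which gives the result. ∎

## VI. Numerical Results

### A. Convergence to the Exact Ratios

Table II evaluates the formulas in Theorems 1 and 2. In both families, two identical sellers lose little, and most of the loss appears as more sellers share the same total stock.

**Table II. Revenue ratios in the examples of Theorems 1 and 2.**

| $k$ | 2 | 3 | 5 | 10 | 50 | limit |
|---|---|---|---|---|---|---|
| Linear price | 0.984 | 0.964 | 0.937 | 0.904 | 0.868 | 6/7 |
| Concave price | 0.978 | 0.950 | 0.911 | 0.866 | 0.815 | 4/5 |

### B. Comparison of the Two Schemes

We use the price $480-s$ from the experiments in [1].

First take $(L_1,L_2)=(2,1)$ and stocks $(35,203)$, which satisfy the strict assumption of [1]. In the reserve scheme, seller 1 reserves $11$, and the total revenue is $68{,}662$. Reserving all $35$ raises it to $71{,}806$, a ratio of $0.9562$.

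The experiments in [1] also find each seller's own revenue to be close in the two schemes. This can fail completely. Take $(L_1,L_2)=(4,1)$ and stocks $(180,20)$. In the reserve scheme, seller 2 earns at least $20\cdot280=5600$. In every cooperative optimum, it earns nothing.

To see this, let $d$ and $y$ be the two sellers' amounts in stage $0$, and suppose $y>0$. Optimality in $y$ gives $480-5d-2y\ge0$, so $d<96$. The multiplier of seller 1's stock constraint is then at least $1920-8d-5y>1052$. Hence that stock is exhausted, stages $2$ and $3$ are unused, and stage $1$ receives less than $65$. This contradicts $96+65<180$.

## VII. Conclusions

We have determined the largest gain from cooperation in dynamic spectrum leasing when the sellers start together, their number is unrestricted, and the price is admissible. Individually rational sellers keep at least $6/7$ of the cooperative revenue with a linear price and at least $4/5$ with a concave price. Neither constant can be raised, and no positive constant holds for general prices. For the two-seller reserve scheme with a linear price, the worst relative loss has order $N^{-1/2}$. Whether its worst ratio equals $(5+\sqrt{13})/9$ remains open.
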